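\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Inv}{\texttt{Inv}}
\newcommand{\MLE}{\texttt{MLE*}}

\title{A Short Proof of the Maximum Likelihood Formula\\ for Randomized Response}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized Response (RR) protects categorical data by letting each user replace their value at random before reporting it.
An analyst who wants the distribution of the original values can use the Maximum Likelihood Estimate (MLE).
Pinz\'on et al.\ proved that this estimate is unique and is given by a threshold formula, which agrees with an earlier water-filling solution of Kairouz, Bonawitz and Ramage.
Both derivations rely on the theory of constrained optimization.
This paper proves the full theorem from one cancellation and the inequality $\log z\le z-1$.
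Existence, optimality and uniqueness follow from the same line, also when the observed histogram has ties or empty categories.
\end{abstract}

\section{Introduction}

Under local differential privacy (LDP), users add noise to their own data, and the collector sees only the noisy reports.
The basic example is Randomized Response (RR)~\cite{War65,KBR16}, in which a report is either the true category or a uniformly chosen different one.

The effect of RR on a distribution is affine, so it is easy to invert.
Applied to an observed histogram, however, the inverse may produce negative frequencies.
The maximum likelihood estimate (MLE) avoids this problem, since it is a distribution by definition.
The main theorem of Pinz\'on, ElSalamouny, Massot, Miller, Arcolezi and Palamidessi~\cite[Theorem~1]{PEM26} says that the MLE is unique and equals an explicit estimator, called \MLE.
This estimator gives probability zero to the categories observed less often than a threshold, and it uses the smallest threshold that leaves no negative entries.

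Our objective is to prove this theorem as simply as possible.
The idea is that \MLE{} fits the data perfectly once some fictitious reports are added to the rare categories.
It is then the unique best explanation of the real and fictitious reports together.
But it gives the fictitious reports the lowest probability that RR allows, so its advantage must come from the real ones.
Table~\ref{tab:proofs} sets this argument beside the earlier derivations.

\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|p{4.3cm}|p{4.3cm}|}
\hline
\textbf{Proof} & \textbf{Optimality} & \textbf{Location of the zeros}\\
\hline
\cite{KBR16} & Reduction to the known solution of a water-filling problem & Implicit equation for the water level\\
\cite{PEM26} & Lagrange multipliers on the support of a maximizer & Exchange argument, then comparison of $K$ candidates\\
This paper & $\log z\le z-1$ & One cancellation\\
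\hline
\end{tabular}
\caption{Derivations of the MLE for RR over $K$ categories.}
\label{tab:proofs}
\end{table}

The formula and the theorem are due to the works just cited. This paper contributes the following:
\begin{enumerate}
\item A self-contained proof of \cite[Theorem~1]{PEM26} in two short steps, with no multipliers, compactness argument or sorting.
\item A verification, by the same inequality, of the water-filling formula of \cite{KBR16} and of the sorting algorithm of \cite{PEM26}.
\end{enumerate}

\section{Preliminaries}

This section fixes the model, in the notation of \cite{PEM26}.

\subsection{Problem formulation}

Let $K\ge2$ and let $\Delta$ be the set of probability distributions on $\{1,\dots,K\}$.
The values of $N$ users are drawn independently from an unknown $\theta\in\Delta$, and each value is randomized independently.
The analyst receives the normalized histogram $\phi\in\Delta$ of the reports.
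Entries of $\phi$ may coincide or be zero.

\subsection{The RR mechanism and its inverse}

RR reports the true category with probability $p$ and each other category with probability $q$, where $p+(K-1)q=1$.
Its privacy level is $\epsilon=\log(p/q)>0$, so we assume $p>q>0$.
(For $p=q$ the reports carry no information. The noiseless case $q=0$ is covered in Section~\ref{sm:noiseless} of the Supplementary Material.)

A report has distribution $\M(\theta)$, and the map $\M$ has an inverse \Inv:
\[
\M(\theta)_i:=q+(p-q)\theta_i,
\qquad
\Inv(x)_i:=\frac{x_i-q}{p-q}.
\]
Since $Kq+(p-q)=1$, these maps are bijections between $\Delta$ and the set $\{x\in\Delta: x_i\ge q\text{ for all }i\}$.

\section{Estimators Based on Likelihood}

The probability of observing $\phi$ is $\prod_i\M(\theta)_i^{N\phi_i}$ times a multinomial coefficient that does not depend on $\theta$.
An MLE is therefore a maximizer over $\Delta$ of
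\[
\ell(\theta):=\sum_{i=1}^K\phi_i\log\M(\theta)_i .
\]

For general mechanisms, an MLE can be approximated by the Iterative Bayesian Update~\cite{AA01,EP19}.
For RR, Kairouz, Bonawitz and Ramage~\cite[Supplementary Material, Proposition~6]{KBR16} recognized the maximization as a water-filling problem and obtained, in our notation,
\begin{equation}\label{eq:water}
\hat\theta_i=\max\Bigl(0,\ \frac{\phi_i}{\lambda}-\frac{q}{p-q}\Bigr),
\qquad\text{with $\lambda>0$ such that }\sum_i\hat\theta_i=1 .
\end{equation}
They also noted that $\lambda$ can be found in $O(K\log K)$ steps.
Lopuha\"a-Zwakenberg et al.~\cite{LLSL19} describe an algorithm of this complexity that repeatedly discards the least reported category.
ElSalamouny and Palamidessi~\cite[Corollary~1]{EP19} proved uniqueness when the domain is restricted to the reported categories.
Finally, \cite{PEM26} gave the threshold formula below, with a detailed proof that includes uniqueness on the whole domain.
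None of these results is used in our proof.

\section{Formula for the MLE}

This section recalls the definition of \MLE, proves the theorem, and explains the proof on an example.

Let the threshold $\tau$ be one of the entries of $\phi$, and put
\[
\phi^\tau_i:=\begin{cases}
q&\text{if }\phi_i<\tau,\\
c_\tau\phi_i&\text{if }\phi_i\ge\tau,
\end{cases}
\qquad
c_\tau:=\frac{1-q\,|\{i:\phi_i<\tau\}|}{\sum_{\phi_i\ge\tau}\phi_i}.
\]
The numerator of $c_\tau$ is at least $p$ and the denominator is at least $\max_i\phi_i$, so $c_\tau>0$.
The entries of $\phi^\tau$ add up to $1$.
Hence $\Inv(\phi^\tau)\in\Delta$ exactly when $c_\tau\tau\ge q$, and we then call $\tau$ \emph{valid}.
The largest entry of $\phi$ is valid: if it occurs $k$ times, then $c_\tau\tau=q+(p-q)/k$.
The estimator of \cite{PEM26} is\footnote{In \cite{PEM26}, $\tau$ ranges over $[\min_i\phi_i,\max_i\phi_i]$. Rounding $\tau$ up to an entry of $\phi$ does not change $\phi^\tau$. Restricting to entries thus loses no candidate and ensures that the minimum is attained. The proof in \cite{PEM26} also takes $\tau^*$ to be an entry.}
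\[
\MLE(\phi):=\Inv(\phi^{\tau^*}),
\qquad
\tau^*:=\text{the smallest valid threshold}.
\]

\begin{theorem}[{\cite[Theorem~1]{PEM26}}]\label{thm:main}
For every $\phi\in\Delta$, the distribution $\theta^*:=\MLE(\phi)$ is the unique maximizer of $\ell$ on $\Delta$.
\end{theorem}

\begin{proof}
Write $m:=\phi^{\tau^*}=\M(\theta^*)$ and $c:=c_{\tau^*}=a/b$, where $a$ and $b$ are the numerator and denominator in the definition of $c_{\tau^*}$.

\smallskip\noindent\emph{Step 1: if $\phi_i<\tau^*$, then $c\phi_i<q$.}
It suffices to consider the largest entry $t$ below $\tau^*$, if there is one. Say it occurs $k$ times.
Since $t$ is not valid,
\[
c_t\,t=\frac{(a+kq)\,t}{b+kt}<q .
\]
Clearing the denominator and cancelling $kqt$ gives $at<bq$, that is, $ct<q$.

\smallskip\noindent\emph{Step 2: comparison with any $\theta\in\Delta$.}
Let $x:=\M(\theta)$. For every $i$ we have $x_i,m_i\ge q>0$ and
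\begin{equation}\label{eq:key}
c\,\phi_i\log\frac{x_i}{m_i}\ \le\ m_i\log\frac{x_i}{m_i}\ \le\ x_i-m_i .
\end{equation}
The first inequality is an equality if $\phi_i\ge\tau^*$, and otherwise it holds because $c\phi_i<q=m_i\le x_i$.
The second is $\log z\le z-1$, and it is strict unless $x_i=m_i$.
Summing over $i$ gives
\[
c\,\bigl(\ell(\theta)-\ell(\theta^*)\bigr)\le 1-1=0,
\]
with equality only if $x=m$, that is, only if $\theta=\theta^*$.
\end{proof}

The differences $m_i-c\phi_i$ are the fictitious reports of the introduction, and Step~1 says that none of them is negative.
For example, take $K=4$, $p=1/2$, $q=1/6$ and observed counts $(0,5,9,15)$.
Then $\tau^*=9/29$, $c=29/36$ and $\theta^*=(0,0,\frac14,\frac34)$.
Seven extra reports turn the counts into $(6,6,9,15)=36\,\M(\theta^*)$, which $\theta^*$ fits perfectly.
Each extra report has probability $q$ under $\theta^*$ and at least $q$ under any competitor, so deleting these reports cannot reduce the likelihood ratio in favor of $\theta^*$.

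The same inequality verifies the other two known presentations of the MLE.

\begin{theorem}\label{thm:forms}
The water-filling formula~\eqref{eq:water} and the sorting procedure of \cite[Algorithm~1 and Theorem~7]{PEM26} both return the unique MLE.
\end{theorem}

\begin{proof}
See Section~\ref{sm:forms} of the Supplementary Material, where the procedure is restated.
\end{proof}

\section{Theoretical Comparison}

This section describes which parts of the earlier proofs become unnecessary, and which of our ingredients were already known.

\subsection{The proof by comparison of candidates}

The proof in \cite{PEM26} consists of nine statements (Theorems 3--7 and Lemmas 1--4 there).
It starts from an unknown maximizer and finds its nonzero entries with Lagrange multipliers.
It then orders the entries by an exchange argument and compares the likelihoods of the remaining candidates.
Our proof examines only $\tau^*$ and the threshold just before it, and needs none of these three stages.
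The cancellation in Step~1 does appear there, with $k=1$, in the proof of Lemma~3(c), where it serves to compare consecutive multipliers.

\subsection{The proof by water-filling}

The derivation in \cite{KBR16} is the shortest earlier one that we know, and the closest to ours.
It is short because it appeals to the known solution of the water-filling problem, which is usually obtained from the Karush--Kuhn--Tucker conditions (see \cite[Example~5.2]{BV04} for equal weights).
A complete proof of Theorem~\ref{thm:main} along that route has four tasks:
\begin{enumerate}
\item justify the optimality conditions and solve them;
\item show that the equation for $\lambda$ has a solution;
\item show that this solution corresponds to the smallest valid threshold;
\item prove uniqueness.
\end{enumerate}
Strict concavity alone does not settle the last task.
If two categories are never reported, as must happen when $N\le K-2$, then moving mass between them leaves $\ell$ unchanged.

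In our proof, Step~1 replaces tasks 2 and 3, and inequality~\eqref{eq:key} replaces tasks 1 and 4.
The order of the two bounds in~\eqref{eq:key} matters here.
We raise the weights $c\phi_i$, which may vanish, to the positive weights $m_i$ \emph{before} bounding the logarithm.
The equality case then determines every coordinate at once.

\subsection{Classical ingredients}

Bounding a concave function by its tangent is the standard way to verify a maximizer on the simplex (compare \cite[Section~4.4]{Gal68}), and in that language $1/c$ is the multiplier of the constraint $\sum_i x_i=1$.
The second inequality in~\eqref{eq:key}, summed over $i$, is the textbook proof of Gibbs' inequality.
Fictitious observations are familiar from pseudo-count estimators such as Laplace's rule.
We claim no novelty for these tools, only for their arrangement into a direct proof of the threshold formula and its uniqueness.

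\section{Conclusion}

We gave an elementary proof that \MLE{} is the unique MLE for randomized response.
First, minimality of the threshold shows that the fitted histogram is the observed one, rescaled and padded in categories of probability $q$.
Second, any distribution that fits such a padded histogram exactly is strictly more likely than all others.
The second step uses only that the possible report distributions have a lower bound in each coordinate, so it may also be useful for other mechanisms whose range is described by such bounds.

\begin{thebibliography}{PEM{+}26}

\bibitem[AA01]{AA01}
D.~Agrawal and C.~C. Aggarwal.
On the design and quantification of privacy preserving data mining algorithms.
In \emph{Proceedings of PODS}, pages 247--255, 2001.

\bibitem[BV04]{BV04}
S.~Boyd and L.~Vandenberghe.
\emph{Convex Optimization}. Cambridge University Press, 2004.

\bibitem[EP19]{EP19}
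E.~ElSalamouny and C.~Palamidessi.
Full convergence of the iterative Bayesian update and applications to mechanisms for privacy protection.
arXiv:1909.02961, 2019.

\bibitem[Gal68]{Gal68}
R.~G. Gallager.
\emph{Information Theory and Reliable Communication}. Wiley, 1968.

\bibitem[KBR16]{KBR16}
P.~Kairouz, K.~Bonawitz, and D.~Ramage.
Discrete distribution estimation under local privacy.
In \emph{Proceedings of ICML}, 2016. arXiv:1602.07387.

\bibitem[LL\v{S}L19]{LLSL19}
M.~Lopuha\"a-Zwakenberg, Z.~Li, B.~\v{S}kori\'c, and N.~Li.
Improving frequency estimation under local differential privacy.
arXiv:1911.10499, 2019.

\bibitem[PEM{+}26]{PEM26}
C.~A. Pinz\'on, E.~ElSalamouny, L.~Massot, A.~Miller, H.~H. Arcolezi, and C.~Palamidessi.
Estimating the true distribution of data collected with randomized response.
arXiv:2601.08603, 2026.

\bibitem[War65]{War65}
S.~L. Warner.
Randomized response: A survey technique for eliminating evasive answer bias.
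\emph{Journal of the American Statistical Association}, 60(309):63--69, 1965.

\end{thebibliography}

\appendix
\bigskip
\begin{center}
{\Large\bfseries Supplementary Material}
\end{center}

\noindent The proof of Theorem~\ref{thm:main} does not depend on this material.

\section{Other presentations of the formula}\label{sm:forms}

\begin{proof}[Proof of Theorem~\ref{thm:forms}]
The first inequality in~\eqref{eq:key} needs only that, for each $i$, either $m_i=c\phi_i$ or $c\phi_i<q=m_i$.
Step~2 therefore shows that $\Inv(m)$ is the unique MLE whenever
\begin{equation}\label{eq:padded}
\sum_i m_i=1
\quad\text{and}\quad
m_i=\max(q,c\phi_i)\ \text{ for all $i$, with some fixed $c>0$.}
\end{equation}

\emph{Water-filling.}
If $\hat\theta$ satisfies~\eqref{eq:water}, then $m=\M(\hat\theta)$ satisfies~\eqref{eq:padded} with $c=(p-q)/\lambda$.
A suitable $\lambda$ exists, since Step~1 shows that $\lambda=(p-q)/c_{\tau^*}$ gives $\hat\theta=\theta^*$.

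\emph{Sorting.}
Relabel the categories so that $\phi_1\le\dots\le\phi_K$.
The procedure finds the smallest $n\in\{0,\dots,K-1\}$ with
\[
g(n):=(1-nq)\,\phi_{n+1}-q\sum_{i>n}\phi_i\ \ge\ 0,
\]
which exists because $g(K-1)=(p-q)\phi_K>0$.
It returns $\Inv(m)$, where
\[
m:=(q,\dots,q,\ c\phi_{n+1},\dots,c\phi_K),
\qquad
c:=\frac{1-nq}{\sum_{i>n}\phi_i}>0 .
\]
The entries of $m$ add up to $1$, and $g(n)\ge0$ says that $c\phi_{n+1}\ge q$.
If $n>0$, then cancelling $q\phi_n$ in $g(n-1)$ gives
\[
0>g(n-1)=(1-nq)\,\phi_n-q\sum_{i>n}\phi_i,
\]
so $c\phi_n<q$.
Hence~\eqref{eq:padded} holds.
For $n>0$ we also get $\phi_n<\phi_{n+1}$, so the cut never separates tied entries.
\end{proof}

\section{The noiseless case}\label{sm:noiseless}

Let $q=0$ and $p=1$.
As usual, terms with $\phi_i=0$ are omitted from $\ell$, and $\log0=-\infty$.
Every threshold is valid, so $c=1$ and $\theta^*=m=\phi$. The two presentations above also return $\phi$.

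Take $\theta\in\Delta$ and $x=\M(\theta)=\theta$.
If $x_i=0<\phi_i$ for some $i$, then $\ell(\theta)=-\infty<\ell(\theta^*)$.
Otherwise, use~\eqref{eq:key} where $\phi_i>0$, and use $0\le x_i-m_i$ where $\phi_i=0$.
Each bound is strict unless $x_i=m_i$, so summing gives $\ell(\theta)<\ell(\theta^*)$ for all $\theta\ne\theta^*$.

\end{document}
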